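\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\St}{\mathrm{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp convergence orders of splitting schemes for stochastic differential equations with bounded H\"older drift and non-degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the mean-square order of the Lie--Trotter (LT) and Strang (S) splitting schemes, with exactly solved subequations, when the drift after the Lamperti transform is bounded and $\alpha$-H\"older, $0<\alpha<1$. The setting covers scalar equations whose diffusion coefficient is bounded and bounded away from zero, and unit additive noise in any dimension. The worst-case order is $\min\{\alpha/(1-\alpha),(1+\alpha)/2\}$. Hence splitting matches the Euler--Maruyama scheme for the transformed equation if $\alpha\ge\sqrt2-1$, and is strictly slower otherwise. No composition of the same two flows, even with random or negative steps, has worst-case order above $\alpha/(1-\alpha)$. For each positive periodic scalar drift, the error is comparable to the squared $L^2$ modulus of continuity of the drift, up to a term of order $(1+\alpha)/2$. In dimension one, moving a constant of size $h^{-1/2}$ between the subequations, where $h$ is the time step, gives S the optimal order for every $\alpha$. In higher dimensions, no constant removes the barrier. Finally, for $\alpha<1/3$, we construct a periodic model with globally Lipschitz coefficients in which the LT estimator from $N$ observations is $\sqrt{Nh}$-consistent if and only if $Nh^{1+4\alpha}$ is bounded.
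\end{abstract}
\noindent{\small\textbf{Keywords:} H\"older drift, Lamperti transform, lower error bounds, mean-square convergence, pseudo-likelihood, regularisation by noise, splitting schemes}

\section{Introduction}\label{sec:intro}
This paper is concerned with splitting approximations of the scalar stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=f(X_t)dt+g(X_t)dW_t,
\end{equation}
where $W$ is a Wiener process, $X_0$ is deterministic, and $g$ is continuously differentiable, bounded and bounded away from zero. The Lamperti transform $v(x)=\int_{X_0}^x du/g(u)$ turns \eqref{sde} into an equation for $Y_t=v(X_t)$,
\begin{equation}\label{lamperti}
dY_t=b(Y_t)dt+dW_t,\qquad Y_0=0,
\end{equation}
with $b=(f/g-g'/2)\circ v^{-1}$. Our goal is to find out how accurate splitting can be when $b$ is only $\alpha$-H\"older. This happens when $f$ is H\"older. It also happens for globally Lipschitz $f$ and $g$, since $b$ contains the derivative $g'$.

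Fang, Span\`o and Tamborrino \cite{FST} split \eqref{sde} into an ordinary differential equation (ODE) with vector field $f-gg'/2$ and an explicitly solvable SDE, and compose the exact solutions by the Lie--Trotter (LT) or the Strang (S) rule. Assuming that $f$ and $gg'$ are locally Lipschitz, they obtain mean-square convergence of LT under a moment condition, without a rate. For ergodic models they also obtain asymptotic normality of the LT pseudo maximum likelihood estimator when $Nh^2\to0$. They propose H\"older drifts and multivariate reducible equations as the next cases to be treated \cite[Remark 1 and Section 6]{FST}. For smoother drifts, splitting schemes have strong order one \cite{BSTT,PSD,Ulander}, and more elaborate compositions reach order $3/2$ \cite{Foster}. We know of no earlier convergence rate for these schemes with a H\"older drift.

There is a natural guess for that rate, because Brownian noise regularises rough drifts \cite{Zvonkin,Veretennikov} and this effect survives discretisation \cite{DG}. Butkovsky, Dareiotis and Gerencs\'er \cite{BDG} proved that the Euler--Maruyama (EuM) scheme for \eqref{lamperti} has every order below $(1+\alpha)/2$. Ellinger, M\"uller-Gronbach and Yaroslavtseva \cite{EMY} proved that no method based on values of $W$ at fixed times has a better worst-case order. LT differs from EuM only in solving the ODE exactly instead of by one Euler step, so one may expect it to do at least as well.

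We show that this is false for $\alpha<\sqrt2-1$. The diffusion averages the fine oscillations of $b$ arithmetically. The ODE, which runs with the noise switched off, spends more time where $b$ is small and moves at the \emph{harmonic} mean of $b$. It can be stopped altogether by zeros of $b$. A H\"older drift with zeros a distance $\eps$ apart can have mean $\eps^\alpha$, and the ODE step falls behind once $\eps\ll h\eps^\alpha$. This produces an error of size $h^{\alpha/(1-\alpha)}$. The harder half of our main theorem is that nothing worse occurs, in any dimension and for any choice among the possibly non-unique ODE solutions, although the mean velocity over one ODE step may differ from $b$ by as much as $h^\alpha$.

Harmonic averaging and trapping are classical in the homogenisation of ODEs \cite{Piccinini,Menon}. Our probabilistic estimates use Zvonkin's transformation \cite{Zvonkin}, the It\^o--Tanaka trick \cite{FGP}, and the reduction of the strong error to a quadrature problem \cite{DG,NS}. Our scale-by-scale estimate of the flow is in the spirit of the commutator estimate in \cite{CET}. The option of moving a constant from one subequation to the other is due to Ulander \cite{Ulander}, and it also appears in \cite[Remark 1]{FST}. For smooth drifts, a fixed constant does not affect the order. We find that, for rough scalar drifts, a constant which grows as $h\to0$ removes the loss.

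For bounded $\alpha$-H\"older $b$ with $0<\alpha<1$, our contributions are the following.
\begin{enumerate}
\item For the LT and S schemes, we prove that:
\begin{itemize}
\item[(i)] the worst-case mean-square order is $\min\{\alpha/(1-\alpha),(1+\alpha)/2\}$, also for \eqref{lamperti} in $\R^d$ (Theorem \ref{thm:main});
\item[(ii)] the barrier $\alpha/(1-\alpha)$ applies to all compositions of the same flows, and already to the error in the mean (Theorem \ref{thm:barrier});
\item[(iii)] for each positive periodic scalar drift, the error is comparable to its squared $L^2$ modulus of continuity, up to $O(h^{(1+\alpha)/2})$ (Theorem \ref{thm:modulus});
\item[(iv)] for scalar equations, a suitable constant restores the order $(1+\alpha)/2$, and for S we find how large it must be (Theorem \ref{thm:shift}).
\end{itemize}
\item Among equations \eqref{sde} with globally Lipschitz coefficients, we construct:
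\begin{itemize}
\item[(i)] for $\alpha<1/3$, a periodic model in which the LT estimator has a bias of exact order $h^{2\alpha}$ (Theorem \ref{thm:stat});
\item[(ii)] for $\alpha<\sqrt2-1$, a single driftless equation attaining the worst-case error up to a logarithmic factor, and, with $g$ only $C^1$, driftless equations which defeat any prescribed rate (Theorem \ref{thm:martingale}).
\end{itemize}
\end{enumerate}

Section \ref{sec:model} sets out the assumptions and the schemes. The numerical results are stated in Section \ref{sec:conv} and the statistical one in Section \ref{sec:stat}. Section \ref{sec:ex} contains examples and Section \ref{sec:concl} a discussion. The proofs are collected in Appendices \ref{app:A} and \ref{app:B}.

\section{Model and properties}\label{sec:model}
We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions. For a bounded continuous function $F$ and $\alpha\in[0,1)$, put
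\[
\|F\|_\alpha=\|F\|_\infty+\sup_{x\ne y}\frac{|F(x)-F(y)|}{|x-y|^\alpha}.
\]
The map $v$ is bi-Lipschitz, so strong errors for $X$ and for $Y$ are comparable. We therefore study \eqref{lamperti}, and we allow $Y$ and $W$ to take values in $\R^d$.

\begin{assumption}\label{ass}
The drift $b:\R^d\to\R^d$ satisfies $\|b\|_\alpha\le K$, where $\alpha\in(0,1)$ and $K\ge K_\alpha$.
\end{assumption}

Here $K_\alpha\ge1$ is a fixed bound for the norm of the drift constructed in \cite{EMY}, see Lemma \ref{lem:EMY}. Requiring $K\ge K_\alpha$ only ensures that this drift belongs to the class. Under Assumption \ref{ass}, \eqref{lamperti} has a unique strong solution \cite{Veretennikov}. For \eqref{sde}, the assumption holds with some $K$ whenever $f$ and $g'$ are bounded and $\alpha$-H\"older. Positive constants $c,C$ may change from line to line, and depend only on $(\alpha,K,d)$ unless we say otherwise. We write $x\asymp y$ for $cy\le x\le Cy$.

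\begin{remark}\label{rem:g}
The roughness may come entirely from the noise. Let $w:\R\to\R$ be bounded and continuous with a bounded primitive, and put
\[
U_w(y)=\int_0^y\exp\Big(-2\int_0^zw(r)dr\Big)dz,\qquad g_w=U_w'\circ U_w^{-1}.
\]
Then $g_w$ is bounded and bounded away from zero, and $g_w'=-2w\circ U_w^{-1}$. The equation
\begin{equation}\label{gw}
dX_t=\theta g_w(X_t)dt+g_w(X_t)dW_t,\qquad X_0=0,
\end{equation}
has globally Lipschitz $C^1$ coefficients, with $v=U_w^{-1}$ and $b=\theta+w$.
\end{remark}

\subsection{Splitting schemes}
Let $t_k=kh$ and $\xi_k=W_{t_{k+1}}-W_{t_k}$, and write $\hat s=t_k$ for $s\in[t_k,t_{k+1})$. Except in Section \ref{sec:stat} and Appendix \ref{app:B}, the time interval is $[0,1]$ and $h=1/N$. Given a constant $\lambda$, split \eqref{sde} into
\[
dX^{[1]}_t=\big(f-\tfrac12gg'+\lambda g\big)(X^{[1]}_t)dt,\qquad
dX^{[2]}_t=\big(\tfrac12gg'-\lambda g\big)(X^{[2]}_t)dt+g(X^{[2]}_t)dW_t.
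\]
The main decomposition of \cite{FST} has $\lambda=0$. After the Lamperti transform, the subequations become
\begin{equation}\label{sub}
\dot y=b(y)+\lambda,\qquad dy=-\lambda\,dt+dW_t,
\end{equation}
and in this form they make sense in $\R^d$.

The ODE has global solutions, but they need not be unique. We let $\varphi_t(y)$ be the value at time $t$ of \emph{any} solution starting from $y$, selected so that $\varphi_t$ is Borel. None of our constants depends on the selection. The schemes start from $0$ and read
\[
Y^{\LT}_{t_{k+1}}=\varphi_h(Y^{\LT}_{t_k})-\lambda h+\xi_k,\qquad
Y^{\St}_{t_{k+1}}=\varphi_{h/2}\big(\varphi_{h/2}(Y^{\St}_{t_k})-\lambda h+\xi_k\big).
\]
For \eqref{sde}, put $X^\bullet=v^{-1}(Y^\bullet)$, $\bullet=\LT,\St$. The error and the worst-case error are
\[
e^\bullet(b,h,\lambda)=\Big\|\max_{k\le N}|Y^\bullet_{t_k}-Y_{t_k}|\Big\|_{L^2},\qquad
\mathcal E^\bullet(h,\lambda)=\sup_{\|b\|_\alpha\le K}e^\bullet(b,h,\lambda).
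\]

\subsection{Velocities of the schemes}
By an \emph{Euler process with velocity $\beta$} we mean a process
\[
V_t=\int_0^tA_sds+W_t,\qquad A_s=\beta(V_{\hat s})\ \text{ for } s\ge h,
\]
where $A_s$ equals a constant $A_0$ on $[0,h)$. On the grid, LT is such a process, with
\[
\beta^{\LT}(y)=\frac{\varphi_h(y)-y}{h}-\lambda .
\]
For S, use the selection $\varphi_h=\varphi_{h/2}\circ\varphi_{h/2}$, and set $V_0=0$ and $V_{t_{k+1}}=\varphi_{h/2}(Y^{\St}_{t_k})-\lambda h/2+\xi_k$. Then $Y^{\St}_{t_k}=\varphi_{h/2}(V_{t_k}-\lambda h/2)$ for $k\ge1$, so these are the grid values of an Euler process with velocity
\[
\beta^{\St}(y)=\beta^{\LT}(y-\lambda h/2).
\]
Since $|\varphi_s(y)-y-\lambda s|\le Ks$, in both cases
\begin{equation}\label{VY}
|A_0|\le K,\qquad \max_{k\le N}|Y^\bullet_{t_k}-V_{t_k}|\le Kh .
\end{equation}

\section{Mean-square order and lower bounds for the splitting schemes}\label{sec:conv}
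We treat the worst case in Section \ref{sec:worst}, individual positive drifts in Section \ref{sec:pos}, and the choice of $\lambda$ in Section \ref{sec:shift}. The proofs are in Appendix \ref{app:A}.

\subsection{Worst-case order}\label{sec:worst}
We begin with a stability estimate. It says that an Euler process is insensitive to any part of $\beta-b$ which is the derivative of a small function. Put $|Q|_*=\|Q\|_\infty$ if $d=1$, and $|Q|_*=\|Q\|_{\alpha/2}$ if $d\ge2$.

\begin{proposition}[Stability]\label{prop:stab}
Let $\alpha\in(0,1)$ and let $V$ be an Euler process with Borel velocity $\beta$. Suppose that $\|b\|_\alpha\le M$, $|A_0|\le M$, and
\begin{equation}\label{decomp}
\|\beta-b\|_\infty\le Mh^{\alpha/2},\qquad \beta-b=q+\sum_{i=1}^d\partial_iQ_i\quad\text{a.e.},
\end{equation}
where $q$ is bounded and Borel, and $Q=(Q_1,\dots,Q_d)$ is bounded and Lipschitz. Then, with $C=C(\alpha,M,d)$:
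\begin{itemize}
\item[(i)] $\big\|\sup_{t\le1}|V_t-Y_t|\big\|_{L^2}\le C\big(h^{(1+\alpha)/2}+|Q|_*+\|q\|_\infty\big)$.
\item[(ii)] If $d=1$, $\|U'\|_\infty+\|U''\|_\alpha\le M$ and $\frac12U''+bU'$ is constant, then
\[
\Big|\E U(V_1)-\E U(Y_1)-\E\int_0^1(U'q)(V_s)ds\Big|\le C\big(h^{(1+\alpha)/2}+\|Q\|_\infty\big).
\]
\end{itemize}
Part (ii) also holds for $\alpha=0$.
\end{proposition}

The exact ODE flow admits such a decomposition.

\begin{proposition}[Velocity of the exact flow]\label{prop:flow}
Let Assumption \ref{ass} hold, let $\lambda=0$, and put
\[
\gamma(\alpha)=\min\Big\{\frac{\alpha}{1-\alpha},\frac{1+\alpha}{2}\Big\}.
\]
Then $\beta^{\LT}$ and $\beta^{\St}$ satisfy \eqref{decomp} with $M=C$, $\|q\|_\infty\le Ch^{\gamma(\alpha)}$ and $|Q|_*\le Ch$.
\end{proposition}

The resulting upper bound is sharp.

\begin{theorem}[Exact order of LT and S]\label{thm:main}
For $\alpha\in(0,1)$, $K\ge K_\alpha$, $d\ge1$ and all $h=1/N$,
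\[
\mathcal E^{\LT}(h,0)\asymp\mathcal E^{\St}(h,0)\asymp h^{\gamma(\alpha)} .
\]
The order is $(1+\alpha)/2$ for $\alpha\ge\sqrt2-1$. For $\alpha<\sqrt2-1$ it is the smaller number $\alpha/(1-\alpha)$.
\end{theorem}

\begin{remark}
With $\beta=b$, Proposition \ref{prop:stab}(i) gives the order $(1+\alpha)/2$ for EuM, in agreement with \cite{BDG}. Thus, for $\alpha<\sqrt2-1$, replacing the exact ODE solution in LT by one Euler step \emph{raises} the worst-case order.
\end{remark}

A better composition rule does not help. Call a random variable $\hat Y$ a \emph{composition scheme with $n$ ODE stages} if it is obtained from $0$ by finitely many operations, of which $n$ follow a solution of the ODE in \eqref{sub} for some real time, while the others are translations adding up to $W_1-\lambda$. The times, the translations and $n$ may be random, and may depend on $b$ and on the whole Brownian path. This class contains LT, S, their adaptive versions, compositions with negative steps, and the schemes of \cite{Foster} that alternate pure drift and pure noise stages.

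\begin{theorem}[Barrier for all compositions]\label{thm:barrier}
Let $\alpha\in(0,1)$, and let $e\in\R^d$ be a unit vector with $e\cdot\lambda=0$. Such a vector exists if $\lambda=0$ or $d\ge2$. For every $m\ge1$ there is a smooth $b$ with $\|b\|_\alpha\le1$ such that every composition scheme with $\E n\le m$ satisfies
\[
\E\big[e\cdot(Y_1-\hat Y)\big]\ge c\,m^{-\alpha/(1-\alpha)},
\]
where $c>0$ depends only on $\alpha$.
\end{theorem}

\subsection{Positive scalar drifts}\label{sec:pos}
The drift in Theorem \ref{thm:barrier} has many zeros. Without zeros the ODE has a unique flow, but a loss remains, and it is described by an exact identity.

\begin{proposition}[Loss of velocity]\label{prop:defect}
Let $d=1$, let Assumption \ref{ass} hold, and suppose that $\inf(b+\lambda)>0$. Then
\begin{equation}\label{defect}
\beta^{\LT}(y)=\frac1h\int_0^hb(y+\lambda s)ds-D(y)+R'(y),\qquad
D(y)=\frac1h\int_0^h\frac{\big(b(\varphi_s(y))-b(y)\big)^2}{2(b(y)+\lambda)}ds,
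\end{equation}
where $R$ is $C^1$ and Lipschitz, with $\|R\|_\infty\le K^2h$.
\end{proposition}

The term $D$ has a sign, so the noise cannot average it away. This determines the error of an individual equation. For $1$-periodic $b$, define
\[
\omega(h)^2=\sup_{|r|\le h}\int_0^1|b(y+r)-b(y)|^2dy .
\]

\begin{theorem}[Error for a positive periodic drift]\label{thm:modulus}
Let $d=1$, and let $b$ be positive, $1$-periodic and satisfy Assumption \ref{ass}. For $\bullet=\LT,\St$, with constants depending also on $\min b$,
\[
c\,\omega(h)^2-Ch^{(1+\alpha)/2}\le e^\bullet(b,h,0)\le C\,\omega(h)^2+Ch^{(1+\alpha)/2}.
\]
The lower bound already holds for $\E U(Y_1)-\E U(Y^\bullet_1)$, with a Lipschitz function $U$ that does not depend on $h$. In particular, for $0<\gamma\le(1+\alpha)/2$, the error is $O(h^\gamma)$ if and only if $\omega(h)=O(h^{\gamma/2})$, that is, if and only if $b$ lies in the periodic Besov space $B^{\gamma/2}_{2,\infty}$.
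\end{theorem}

\subsection{Recovering the optimal order}\label{sec:shift}
For large $\lambda$, \eqref{defect} gives $D=O((\lambda h)^{2\alpha}/\lambda)$. When $\alpha<1/2$, this bound decreases with $\lambda$.

\begin{theorem}[Shifted schemes]\label{thm:shift}
Let $d=1$, $\alpha\in(0,1)$ and $K\ge K_\alpha$. Uniformly in $2K\le\lambda\le2Kh^{-1/2}$,
\begin{align*}
\mathcal E^{\St}(h,\lambda)&\asymp h^{(1+\alpha)/2}+h^{2\alpha}\lambda^{2\alpha-1},\\
\mathcal E^{\LT}(h,\lambda)&\le C\big(h^{(1+\alpha)/2}+h^{2\alpha}\lambda^{2\alpha-1}+\lambda h\big).
\end{align*}
In particular, S with $\lambda=2Kh^{-1/2}$ and LT with $\lambda=2Kh^{-(1-\alpha)/2}$ have the optimal order $(1+\alpha)/2$.
\end{theorem}

\begin{remark}
The power of $h$ in this choice for S does not depend on $\alpha$. For $\alpha<1/3$ and $\lambda$ in the above range, S has the optimal order exactly when $\lambda$ is at least of order $h^{-(1-3\alpha)/(2-4\alpha)}$. The remedy is specific to scalar equations: for $d\ge2$, Theorem \ref{thm:barrier} applies to every $\lambda$.
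\end{remark}

\section{Parameter inference via the Lie--Trotter scheme}\label{sec:stat}
A scheme that moves too slowly leads to an overestimated drift. We show this for \eqref{gw} with the Weierstrass function
\begin{equation}\label{weier}
w(y)=\sum_{j\ge0}2^{-\alpha j}\sin(2\pi2^jy),
\end{equation}
which is $\alpha$-H\"older and $1$-periodic with mean zero. The function $g_w$ is known, and $\theta$ is to be estimated from $X_{t_0},\dots,X_{t_N}$. The true value $\theta_0$ is an interior point of $\Theta=[\theta_-,\theta_+]$, where $\theta_->\|w\|_\infty$.

Let $\varphi^\theta$ be the flow of $b_\theta=\theta+w$. Up to terms free of $\theta$, the LT negative pseudo-log-likelihood of \cite{FST} is
\[
l_N(\theta)=\frac1{2h}\sum_{k=0}^{N-1}\big(Y_{t_{k+1}}-\varphi^\theta_h(Y_{t_k})\big)^2 .
\]
Let $\hat\theta^{\LT}_N$ be a minimiser over $\Theta$. For comparison, the EuM scheme for $Y$ gives the estimator $\hat\theta^{\mathrm E}_N=Y_{t_N}/(Nh)-N^{-1}\sum_{k<N}w(Y_{t_k})$.

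\begin{theorem}[Bias of the LT estimator]\label{thm:stat}
In this model, let $\alpha\in(0,1/3)$, $h\to0$ and $Nh\to\infty$. There are random variables $\Gamma_N$, with values in a fixed compact subset of $(0,\infty)$, such that
\[
\hat\theta^{\LT}_N-\theta_0=\Gamma_Nh^{2\alpha}+O_{\PP}\big((Nh)^{-1/2}\big).
\]
Hence $\sqrt{Nh}(\hat\theta^{\LT}_N-\theta_0)$ is tight if and only if $Nh^{1+4\alpha}$ is bounded. In contrast, $\sqrt{Nh}(\hat\theta^{\mathrm E}_N-\theta_0)$ is always tight.
\end{theorem}

\begin{remark}
For $\alpha<1/4$, the usual condition $Nh^2\to0$ is therefore not sufficient. This does not contradict \cite[Theorem 4.3]{FST}, since here $gg'$ is not Lipschitz and the process is ergodic only modulo the period.
\end{remark}

\section{Examples}\label{sec:ex}
Both examples have the form \eqref{gw}, and $\lambda=0$. Their coefficients are globally Lipschitz, so EuM applied directly to $X$ has mean-square order at least $1/2$.

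\subsection{The Weierstrass model}
Take $w$ from \eqref{weier} and $\theta>\|w\|_\infty$. By Parseval's identity,
\[
\int_0^1|w(y+r)-w(y)|^2dy=2\sum_{j\ge0}2^{-2\alpha j}\sin^2(\pi2^jr),
\]
so $\omega(h)\asymp h^\alpha$. For $\alpha<1/3$, Theorem \ref{thm:modulus} gives $e^\bullet(b,h,0)\asymp h^{2\alpha}$ for all small $h$. For $\alpha<1/4$, both splitting schemes thus have order below $1/2$ on this equation.

\subsection{Driftless equations}
The drift in Theorem \ref{thm:barrier} depends on the number of steps. A single equation can be almost as bad for all step sizes at once. Below, $X$ is a martingale, and EuM reproduces its mean exactly.

\begin{theorem}[Lower bounds for one equation]\label{thm:martingale}
Consider $dX_t=g(X_t)dW_t$ with $X_0=0$, and let $\bullet=\LT,\St$. In each of the following statements, $g$ is a $C^1$ function with $e^{-2}\le g\le1$ and $|g'|\le2$, and the ODE subequation has unique forward solutions.
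\begin{itemize}
\item[(i)] For each $\alpha\in(0,\sqrt2-1)$ there is such a $g$, with $g'$ $\alpha$-H\"older, for which
\[
\E X_1-\E X^\bullet_1\ge c\,h^{\alpha/(1-\alpha)}\big(\log(1/h)\big)^{-2}\quad\text{for all small }h.
\]
\item[(ii)] For each positive sequence $r_N\to0$ there is such a $g$ for which $\E X_1-\E X^\bullet_1\ge r_N$ for all large $N$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:concl}
For non-degenerate noise and bounded transformed drift, the schemes of \cite{FST} do extend to H\"older drifts, and their worst-case order is $\gamma(\alpha)$. Below $\alpha=\sqrt2-1$ this order is not optimal, and the loss comes from solving the ODE exactly. Changing the composition cannot remove it. For scalar equations, changing the decomposition by a large constant does.

Our results do not cover diffusion coefficients that vanish at a boundary, as in the Cox--Ingersoll--Ross model. They measure cost by the number of stages, and not by the work needed to evaluate the ODE flow. We have not determined the best logarithmic factor in Theorem \ref{thm:martingale}(i), and we have not analysed the S estimator or the estimators based on the shifted schemes.

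\appendix
\section{Proofs of the numerical results}\label{app:A}
\subsection{Auxiliary results}
Write $P_tF(y)=\E F(y+W_t)$ and $G_\mu=\int_0^\infty e^{-\mu t}P_t\,dt=(\mu-\frac12\Delta)^{-1}$. We use the classical Schauder estimate $\|\nabla^2G_\mu F\|_\alpha\le C(\alpha,d,\mu)\|F\|_\alpha$ for $\alpha\in(0,1)$, see \cite{Krylov}, and the following lower bound.

\begin{lemma}[Theorem 1 in \cite{EMY}]\label{lem:EMY}
For each $\alpha\in(0,1)$ there are $c>0$ and a bounded $\alpha$-H\"older $b:\R\to\R$ such that the solution of \eqref{lamperti} satisfies
\[
\E|Y_1-\Phi(W_{s_1},\dots,W_{s_N})|\ge cN^{-(1+\alpha)/2}
\]
for all $N$, all $s_1,\dots,s_N\in[0,1]$ and all measurable $\Phi$.
\end{lemma}

Placing this drift in the first coordinate, and conditioning on the other coordinates of $W$, we obtain for all $d$ and $\lambda$
\begin{equation}\label{universal}
\mathcal E^\bullet(h,\lambda)\ge ch^{(1+\alpha)/2}.
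\end{equation}

In the next two lemmas, $V_t=\int_0^tA_sds+W_t$ with $A$ progressively measurable and $|A|\le M$. Constants depend on $(\alpha,M,d)$. By Girsanov's theorem, $V$ is a Brownian motion on $[0,1]$ under an equivalent measure $\mathbb Q$ with $\E(d\mathbb Q/d\PP)^2\le e^{M^2}$. Hence $V_s$ has a density for $s>0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{girs}
\PP(E)\ge e^{-M^2}\mathbb Q(E)^2,\qquad E\in\mathcal F_1 .
\end{equation}

\begin{lemma}\label{lem:occ}
(i) If $H$ is bounded and Lipschitz, and $d=1$ or $\alpha>0$, then
\[
\Big\|\sup_{t\le1}\Big|\int_0^t\partial_iH(V_s)ds\Big|\Big\|_{L^2}\le C|H|_* .
\]
(ii) If $d=1$ and $F\ge0$ is Borel, then $\E\int_0^1F(V_s)ds\ge c\int_0^1F(z)dz$.
\end{lemma}
\begin{proof}
(i) Mollification does not increase $|H|_*$, and the mollified derivatives converge boundedly and almost everywhere. As $V_s$ has a density, we may assume that $H$ is smooth with bounded derivatives. Put $\Psi=\partial_iG_1H$, so that $\Psi-\frac12\Delta\Psi=\partial_iH$. We have $\|\Psi\|_\infty+\|\nabla\Psi\|_\infty\le C|H|_*$. For $d=1$, the gradient bound follows from $\Psi'=2(G_1H-H)$. For $d\ge2$, it follows from $\|\nabla^2P_tH\|_\infty\le Ct^{\alpha/4-1}\|H\|_{\alpha/2}$. By It\^o's formula,
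\[
\int_0^t\partial_iH(V_s)ds=\Psi(0)-\Psi(V_t)+\int_0^t\big(\Psi(V_s)+\nabla\Psi(V_s)A_s\big)ds+\int_0^t\nabla\Psi(V_s)dW_s,
\]
and Doob's inequality gives the claim.

(ii) Let $L^z$ be the local time of $V$ at level $z$ and time $1$. Under $\mathbb Q$ it has the law of $(|Z|-|z|)^+$, with $Z$ standard normal. By \eqref{girs}, $\E L^z\ge\PP(L^z\ge1)\ge c$ for $z\in[0,1]$. Now apply the occupation times formula.
\end{proof}

The quadrature estimate needs H\"older continuity only at scales above $\sqrt h$. This matters because the velocity of a splitting scheme may be discontinuous.

\begin{lemma}\label{lem:quad}
Let $\alpha\in[0,1)$ and suppose that $A_s=A_{\hat s}$. Let $F$ be Borel, with $\|F\|_\infty\le M$ and $|F(x)-F(y)|\le M(|x-y|+\sqrt h)^\alpha$ for all $x,y$. Then
\[
\Big\|\sup_{t\le1}\Big|\int_0^t\big(F(V_s)-F(V_{\hat s})\big)ds\Big|\Big\|_{L^2}\le Ch^{(1+\alpha)/2}.
\]
\end{lemma}
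\begin{proof}
We first solve a discrete Poisson equation. The function $\psi(z)=(1-e^{-z})^{-1}-z^{-1}$ extends smoothly to $[0,\infty)$, is bounded together with each of its derivatives, and satisfies
\begin{equation}\label{symbol}
\psi(z)=1-\int_0^1e^{-sz}ds+e^{-z}\psi(z).
\end{equation}
For $z=|\zeta|^2/2$, the last term is a Schwartz function of $\zeta\in\R^d$, while $1$ and the integral are characteristic functions. So $\psi(|\zeta|^2/2)$ is the Fourier transform of a finite signed measure $\nu$. Put $\Psi(y)=h\int F(y+\sqrt h\,x)\nu(dx)$. Read as an identity between measures, \eqref{symbol} gives
\begin{equation}\label{poisson}
P_h\Psi-\Psi=\int_0^h(P_sF-F)ds .
\end{equation}
Moreover, $\Psi/h$ satisfies the same two bounds as $F$, with $CM$ in place of $M$. From $\nabla P_sF(y)=s^{-1}\E[(F(y+W_s)-F(y))W_s]$ we obtain
\[
\|\nabla P_sF\|_\infty\le Cs^{-1/2}h^{\alpha/2}\quad(0<s\le h),\qquad \|\nabla P_h\Psi\|_\infty\le Ch^{(1+\alpha)/2}.
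\]
Define
\[
\eta_k=\int_{t_k}^{t_{k+1}}\big(F(V_s)-F(V_{t_k})\big)ds-\Psi(V_{t_{k+1}})+\Psi(V_{t_k}).
\]
Then $\|\eta_k\|_{L^2}\le Ch^{1+\alpha/2}$. With $y=V_{t_k}$ and $a=A_{t_k}$, \eqref{poisson} yields
\[
\E[\eta_k|\mathcal F_{t_k}]=\int_0^h\big(P_sF(y+sa)-P_sF(y)\big)ds-P_h\Psi(y+ha)+P_h\Psi(y),
\]
which is $O(h^{(3+\alpha)/2})$ by the gradient bounds. Summing these conditional means, and applying Doob's inequality to the centred terms, we get $\|\max_n|\sum_{k<n}\eta_k|\|_{L^2}\le Ch^{(1+\alpha)/2}$. The terms in $\Psi$ telescope to $O(h)$, and an incomplete last step also contributes $O(h)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stab}}
Let $J$ be a matrix-valued function with $\|J\|_\infty+\|\nabla J\|_\alpha\le C$, and put $I_t=\int_0^tJ(V_s)(A_s-b(V_s))ds$. We claim that
\begin{equation}\label{key}
\Big\|\sup_{t\le1}\Big|I_t-\int_0^t(Jq)(V_s)ds\Big|\Big\|_{L^2}\le C\big(h^{(1+\alpha)/2}+|Q|_*\big),
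\end{equation}
including when $d=1$ and $\alpha=0$. Replacing $A_s$ by $\beta(V_{\hat s})$ on $[0,h)$ costs $O(h)$. The integrand of $I$ then equals
\[
[J(\beta-b)](V_s)+\big(J(V_s)-J(V_{\hat s})\big)\beta(V_{\hat s})-\big((J\beta)(V_s)-(J\beta)(V_{\hat s})\big).
\]
For the first term, write $J(\beta-b)=Jq+\sum_i\partial_i(JQ_i)-\sum_i(\partial_iJ)Q_i$ almost everywhere. Since $|JQ_i|_*\le C|Q|_*$, Lemma \ref{lem:occ}(i) bounds the contribution of the two sums by $C|Q|_*$.

For the second term,
\[
J(V_s)-J(V_{\hat s})=\nabla J(V_{\hat s})(W_s-W_{\hat s})+O\big(h+|V_s-V_{\hat s}|^{1+\alpha}\big).
\]
Multiplied by $\beta(V_{\hat s})$ and integrated over a step, the linear part gives a martingale difference of $L^2$ norm $O(h^{3/2})$. At grid times it therefore contributes $O(h)$, by Doob's inequality. The remainder contributes $O(h^{(1+\alpha)/2})$. Since the second term is bounded, passing from grid times to all times costs $O(h)$.

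For the third term, $J\beta$ is uniformly within $Ch^{\alpha/2}$ of the $\alpha$-H\"older function $Jb$, so Lemma \ref{lem:quad} applies. This proves \eqref{key}.

For (ii), It\^o's formula gives $\E U(V_1)-\E U(Y_1)=\E I_1$ with $J=U'$, and \eqref{key} concludes.

For (i), note that $\|\nabla G_\mu F\|_\alpha\le C\mu^{-1/2}\|F\|_\alpha$. For large $\mu=\mu(M,d)$, the map $Z\mapsto\nabla G_\mu(b+Zb)$ is thus a contraction, with a fixed point satisfying $\|Z\|_\alpha\le1/2$. Put $u=G_\mu(b+Zb)$, $U=\mathrm{id}+u$ and $J=\nabla U$. Then $\nabla u=Z$ and $\frac12\Delta U+Jb=\mu u$, and $\|\nabla J\|_\alpha\le C$ by the Schauder estimate. By It\^o's formula,
\[
U(V_t)-U(Y_t)=\mu\int_0^t\big(u(V_s)-u(Y_s)\big)ds+\int_0^t\big(J(V_s)-J(Y_s)\big)dW_s+I_t .
\]
Here $|U(x)-U(y)|\ge|x-y|/2$, and $u$ and $J$ are Lipschitz. The inequalities of Doob and Gronwall give $\E\sup_t|V_t-Y_t|^2\le C\,\E\sup_t|I_t|^2$, and \eqref{key} concludes. \qed

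\subsection{Proof of Proposition \ref{prop:flow}}
Both velocities have the form $\beta=(\varphi_h-\mathrm{id})/h$. This is the mean of $b$ along a path of length at most $Kh$, so $\|\beta-b\|_\infty\le Ch^\alpha$.

Put $\eps=h^{1/(1-\alpha)}$, so that $h\eps^{\alpha-1}=1$. For $\ell\in[\eps,1]$, let $b^\ell$ be the mollification of $b$ at scale $\ell$, and let $\phi^\ell_s$ be its flow. We have
\[
\|b^\ell\|_\alpha\le K,\qquad\|b-b^\ell\|_\infty\le C\ell^\alpha,\qquad\|\nabla b^\ell\|_\infty\le C\ell^{\alpha-1}\le C/h .
\]
By Gronwall's inequality, for $0\le s\le h$ and every solution $y(\cdot)$ of $\dot y=b(y)$,
\begin{equation}\label{flows}
\|\nabla\phi^\ell_s\|_\infty\le C,\qquad|y(s)-\phi^\ell_s(y(0))|\le Ch\ell^\alpha,\qquad\|\phi^\eps_s-\phi^\ell_s\|_\infty\le Ch\ell^\alpha .
\end{equation}
In particular, $\beta=h^{-1}\int_0^hb^\eps\circ\phi^\eps_s\,ds+O(\eps^\alpha)$, whatever the selection.

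Let $\ell_j=2^j\eps$ for $0\le j\le n$, where $\ell_n\in(1/2,1]$. Write $b^\eps=\sum_{j=0}^nF_j$, with $F_j=b^{\ell_j}-b^{\ell_{j+1}}$ for $j<n$ and $F_n=b^{\ell_n}$. We transport each piece by the flow at its own scale, setting $F_{j,s}=F_j\circ\phi^{\ell_j}_s$. By \eqref{flows}, for $0\le s\le h$,
\begin{equation}\label{pieces}
\|F_{j,s}\|_\infty\le C\ell_j^\alpha,\qquad\|\nabla F_{j,s}\|_\infty\le C\ell_j^{\alpha-1},\qquad\|F_j\circ\phi^\eps_s-F_{j,s}\|_\infty\le Ch\ell_j^{2\alpha-1}.
\end{equation}
The flow property gives the transport equation
\[
\partial_sF_{j,s}=(b^{\ell_j}\cdot\nabla)F_{j,s}=\sum_i\partial_i\big(b^{\ell_j}_iF_{j,s}\big)-(\operatorname{div}b^{\ell_j})F_{j,s},
\]
whose last term is $O(\ell_j^{2\alpha-1})$. Also, $h^{-1}\int_0^h(F_{j,s}-F_j)ds=\int_0^h(1-s/h)\partial_sF_{j,s}\,ds$. Summing over $j$, we obtain $\beta-b=q+\sum_i\partial_iQ_i$ with
\[
Q_i=\sum_{j=0}^n\int_0^h\Big(1-\frac sh\Big)b^{\ell_j}_iF_{j,s}\,ds,\qquad\|q\|_\infty\le C\eps^\alpha+Ch\sum_{j=0}^n\ell_j^{2\alpha-1}.
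\]
Interpolating the first two bounds in \eqref{pieces} gives $\|F_{j,s}\|_{\alpha/2}\le C\ell_j^{\alpha/2}$. Hence $\|Q\|_{\alpha/2}\le Ch$.

If $\alpha<1/2$, then $h\sum_j\ell_j^{2\alpha-1}\le Ch\eps^{2\alpha-1}=C\eps^\alpha$. If $\alpha\ge1/2$, this quantity is at most $h(n+1)\le Ch^{(1+\alpha)/2}$. As $\eps^\alpha=h^{\alpha/(1-\alpha)}$, in both cases $\|q\|_\infty\le Ch^{\gamma(\alpha)}$. \qed

\subsection{Proofs of Theorems \ref{thm:barrier} and \ref{thm:main}}
\begin{proof}[Proof of Theorem \ref{thm:barrier}]
For a small absolute constant $\kappa\le1/(1+\pi)$, put
\[
\eps=\Big(\frac{\kappa}{8m}\Big)^{1/(1-\alpha)}\le\kappa,\qquad b(y)=\kappa\eps^\alpha\sin^2\Big(\frac{\pi\,e\cdot y}{\eps}\Big)e .
\]
Then $\|b\|_\alpha\le\kappa(1+\pi)\le1$. Along the ODE, $e\cdot y$ solves a smooth scalar equation with an equilibrium at every multiple of $\eps$. One ODE stage therefore changes $e\cdot y$ by at most $\eps$, whatever its duration. Thus $|e\cdot(\hat Y-W_1)|\le n\eps$, and $\E[e\cdot\hat Y]\le m\eps=\kappa\eps^\alpha/8$.

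On the other hand, apply Lemma \ref{lem:occ}(i) to the scalar process $e\cdot Y$, with $H(z)=\eps\sin(2\pi z/\eps)/(2\pi)$. For $\kappa$ small enough,
\[
\E[e\cdot Y_1]=\frac{\kappa\eps^\alpha}{2}\Big(1-\E\int_0^1\cos\frac{2\pi\,e\cdot Y_s}{\eps}\,ds\Big)\ge\frac{\kappa\eps^\alpha}{2}(1-C\eps)\ge\frac{\kappa\eps^\alpha}{4}.
\]
The difference of the two means is at least $\kappa\eps^\alpha/8=cm^{-\alpha/(1-\alpha)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Propositions \ref{prop:stab}(i) and \ref{prop:flow} and from \eqref{VY}. The lower bound follows from \eqref{universal} and Theorem \ref{thm:barrier} with $m=2N$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:defect} and Theorem \ref{thm:modulus}}
\begin{proof}[Proof of Proposition \ref{prop:defect}]
Put $a=b+\lambda$. The flow is determined by $\int_y^{\varphi_s(y)}dz/a(z)=s$. It is therefore unique and $C^1$, with $\varphi_s'=(a\circ\varphi_s)/a$. Let $B$ be a primitive of $b$, write $u_s=b\circ\varphi_s$, and define
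\[
R_s(y)=B(\varphi_s(y))-B(y+\lambda s)-\frac12\int_y^{\varphi_s(y)}\frac{b(z)^2}{a(z)}dz .
\]
The last integral equals $\int_0^su_r(y)^2dr$, and $|\varphi_s(y)-y-\lambda s|\le Ks$. Hence $|R_s|\le\frac32K^2s$. Since $\varphi_s'=1+(u_s-b)/a$,
\[
R_s'=u_s+\frac{u_s(u_s-b)}{a}-b(\cdot+\lambda s)-\frac{u_s^2-b^2}{2a}=u_s-b(\cdot+\lambda s)+\frac{(u_s-b)^2}{2a}.
\]
This is bounded and continuous. As $\beta^{\LT}=h^{-1}\int_0^hu_sds$, averaging over $s\in[0,h]$ proves \eqref{defect} with $R=h^{-1}\int_0^hR_sds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modulus}]
Let $b_-=\min b$. Both schemes have velocity $\beta=b-D+R'$, with $\|\beta-b\|_\infty\le Ch^\alpha$. We first show that $\bar D:=\int_0^1D(y)dy\asymp\omega(h)^2$. The substitution $r=\varphi_s(y)-y$ gives
\[
D(y)=\frac1{2h}\int_0^{\varphi_h(y)-y}\frac{(b(y+r)-b(y))^2}{b(y)b(y+r)}dr .
\]
With $n(r)=\|b(\cdot+r)-b\|_{L^2(0,1)}$, it follows that
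\[
\frac ch\int_0^{b_-h}n(r)^2dr\le\bar D\le\frac Ch\int_0^{Kh}n(r)^2dr .
\]
The function $n$ is even and subadditive, so $\omega(b_-h)\asymp\omega(h)\asymp\omega(Kh)$. For $r_0\in[0,t]$, averaging $n(r_0)^2\le2n(r)^2+2n(r_0-r)^2$ over $r\in[0,t]$ gives $\omega(t)^2\le6t^{-1}\int_0^tn(r)^2dr$. This proves $\bar D\asymp\omega(h)^2$.

For the upper bound, let $H(y)=\int_0^y(D-\bar D)$. Since $D\ge0$ is periodic, $|H|\le\bar D$. Apply Proposition \ref{prop:stab}(i) with $q=-\bar D$ and $Q=R-H$, and use \eqref{VY}.

For the lower bound, define $U$ by $U(0)=0$ and
\[
U'(y)=2\int_{-\infty}^y\exp\Big(-2\int_z^yb(r)dr\Big)dz .
\]
Then $1/K\le U'\le1/b_-$ and $\frac12U''+bU'=1$, so $\|U''\|_\alpha\le C$. Proposition \ref{prop:stab}(ii) with $q=-D$ and $Q=R$, together with \eqref{VY} and Lemma \ref{lem:occ}(ii), gives
\[
\E U(Y_1)-\E U(Y^\bullet_1)\ge\frac1K\,\E\int_0^1D(V_s)ds-Ch^{(1+\alpha)/2}\ge c\bar D-Ch^{(1+\alpha)/2}.
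\]
The left-hand side is at most $e^\bullet(b,h,0)/b_-$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shift}}
Here $\lambda/2\le b+\lambda\le3\lambda/2$ and $\lambda h\le2K\sqrt h$. Each velocity at $y$ is a mean of values of $b$ within distance $2\lambda h$ of $y$. Hence $\|\beta^\bullet-b\|_\infty\le Ch^{\alpha/2}$. In \eqref{defect} we have $0\le D\le C(\lambda h)^{2\alpha}/\lambda$.

Let $B$ be a primitive of $b$. For LT, \eqref{decomp} holds with $q=-D$ and
\[
Q(y)=R(y)+\frac1h\int_0^h\big(B(y+\lambda s)-B(y)\big)ds=O(\lambda h).
\]
For S, it holds with $q=-D(\cdot-\lambda h/2)$ and
\[
Q(y)=R(y-\lambda h/2)+\frac1h\int_{-h/2}^{h/2}\big(B(y+\lambda s)-B(y)\big)ds .
\]
We may subtract the odd function $\lambda sb(y)$ from the last integrand. This shows that $\|Q\|_\infty\le K^2h+K(\lambda h)^{1+\alpha}\le Ch^{(1+\alpha)/2}$. Proposition \ref{prop:stab}(i) and \eqref{VY} give both upper bounds.

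For the lower bound, put
\[
a=\kappa(\lambda h)^\alpha,\qquad\eps=\frac h2\sqrt{\lambda^2-a^2},\qquad b(y)=a\sin(2\pi y/\eps).
\]
If $\kappa=\kappa(\alpha,K)$ is small, then $a\le K/2$, $\lambda h/4\le\eps\le\lambda h/2$ and $\|b\|_\alpha\le K$. The ODE crosses one period in time
\[
\int_0^\eps\frac{dy}{\lambda+b(y)}=\frac{\eps}{\sqrt{\lambda^2-a^2}}=\frac h2 .
\]
So $\varphi_{h/2}(y)=y+\eps$ for all $y$, and $Y^{\St}_1=W_1+\sqrt{\lambda^2-a^2}-\lambda$. Thus $\E Y^{\St}_1\le-a^2/(2\lambda)$. By Lemma \ref{lem:occ}(i), $|\E Y_1|\le Ca\eps\le Ch^{(1+\alpha)/2}$. Therefore
\[
\mathcal E^{\St}(h,\lambda)\ge ch^{2\alpha}\lambda^{2\alpha-1}-Ch^{(1+\alpha)/2}.
\]
Adding a large multiple of \eqref{universal} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:martingale}}
Place consecutive intervals $I_j$ to the right of $0$, with total length at most $1$. Divide $I_j$ into cells of equal length $\eps_j$, and choose amplitudes $a_j\in(0,1]$ with $a_j\to0$. On a cell $[z,z+\eps_j]\subset I_j$, put
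\[
b(y)=a_j\sin^2\big(\pi(y-z)/\eps_j\big),
\]
and let $b=0$ outside the cells. Then $b\ge0$ is continuous. It is locally Lipschitz except at the point where the intervals accumulate, and it vanishes from that point on. So forward ODE solutions are unique, and each $\varphi_s$ maps each cell onto itself. Let $g=g_b$ and $U=U_b$ as in Remark \ref{rem:g}, with $\theta=0$. Then $e^{-2}\le g\le1$, $|g'|\le2$, $X=U(Y)$, $X^\bullet=U(Y^\bullet)$ and $\frac12U''+bU'=0$.

Both schemes have velocity $\beta=h^{-1}\int_0^hb\circ\varphi_s\,ds$. Inside a cell $E$ we have $\varphi_s'=(b\circ\varphi_s)/b$. By the Cauchy--Schwarz inequality and a change of variables,
\[
\int_Eb\circ\varphi_s\le\Big(\int_Eb\Big)^{1/2}\Big(\int_E(b\circ\varphi_s)\varphi_s'\Big)^{1/2}=\int_Eb .
\]
Define $q$ on each cell as the mean of $\beta-b$ over that cell, and put $q=0$ elsewhere. The last display shows that $q\le0$ everywhere.

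On $I_j$ we have $|\beta-b|\le(\pi a_j/\eps_j)a_jh$. The Lipschitz function $Q(y)=\int_0^y(\beta-b-q)$ vanishes at the ends of the cells and outside them, so $\|Q\|_\infty\le2\pi h$. Furthermore, $\beta\le\eps_j/h$ on $I_j$, while $b$ has mean $a_j/2$ on each of its cells. So $q\le-a_j/4$ on $I_j$ if $\eps_j\le a_jh/4$. Proposition \ref{prop:stab}(ii), Lemma \ref{lem:occ}(ii) and \eqref{VY} now give, for $\alpha\in[0,1)$ with $\|b\|_\alpha<\infty$,
\begin{equation}\label{cells}
\E X_1-\E X^\bullet_1\ge c\,a_j|I_j|-Ch^{(1+\alpha)/2}\qquad\text{whenever }\eps_j\le a_jh/4 .
\end{equation}
The constants depend only on $\alpha$ and a bound for $\|b\|_\alpha$.

(i) For $j\ge4$, take $\eps_j=2^{-j}$, $a_j=\eps_j^\alpha$ and $|I_j|=2^{-j}\lfloor2^jj^{-2}\rfloor\in[j^{-2}/2,j^{-2}]$. On each cell $b$ has H\"older constant at most $\pi$, and it vanishes at the ends. Hence $\|b\|_\alpha\le1+2\pi$, and $g'$ is $\alpha$-H\"older. Use \eqref{cells} with the least $j$ such that $\eps_j^{1-\alpha}\le h/4$. For small $h$, we have $a_j\asymp h^{\alpha/(1-\alpha)}$ and $j\asymp\log(1/h)$. The last term of \eqref{cells} is negligible because $\alpha<\sqrt2-1$.

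(ii) For $j\ge1$, take $a_j=|I_j|=2^{-j}$. Use \eqref{cells} with $\alpha=0$, so that $c$ and $C$ are absolute. For large $N$, let $j(N)$ be the largest $j$ with $c4^{-j}\ge r_N+CN^{-1/2}$. Since $j(N)\to\infty$, each value $j$ is taken by only finitely many $N$. Choose $\eps_j$ so that $|I_j|/\eps_j$ is an integer and $\eps_j\le a_j/(4N)$ for all those $N$. Then \eqref{cells} gives the claim. \qed

\section{Proof of the statistical result}\label{app:B}
Put $T=Nh\ge1$. In this appendix, constants may depend on $\alpha$, $\Theta$ and a moment exponent $p$, and all estimates are uniform in $\theta\in\Theta$.

\subsection{Auxiliary results}
The process $Y$ modulo $1$ has the positive, periodic, $C^1$ invariant density
\[
\rho(y)\propto\int_y^\infty\exp\Big(-2\int_y^zb_{\theta_0}(r)dr\Big)dz,
\]
since $\frac12\rho'-b_{\theta_0}\rho$ is constant. Write $\rho(F)=\int_0^1F\rho$, and let $\E_y$ refer to the process started at $y$. Define
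\[
\bar b(y)=\frac1h\int_0^h\E_yb_{\theta_0}(Y_s)ds,\qquad \zeta_k=Y_{t_{k+1}}-Y_{t_k}-h\bar b(Y_{t_k}).
\]
Then $\rho(\bar b)=\rho(b_{\theta_0})$ and $\|\bar b-b_{\theta_0}\|_\infty\le Ch^{\alpha/2}$. The $\zeta_k$ are martingale differences with $\|\zeta_k\|_{L^p}\le C\sqrt h$.

\begin{lemma}\label{lem:erg}
For bounded Borel $1$-periodic $F$ and $p\ge2$,
\[
\Big\|\frac1N\sum_{k<N}F(Y_{t_k})-\rho(F)\Big\|_{L^p}+\Big\|\frac1T\sum_{k<N}F(Y_{t_k})\zeta_k\Big\|_{L^p}\le CT^{-1/2}\|F\|_\infty .
\]
\end{lemma}
\begin{proof}
The second term is bounded by Burkholder's inequality. For the first, \eqref{girs} shows that the time-one transition kernel on the circle gives mass at least $c|E|^2$ to each Borel set $E$. Applying this to $E$ and its complement, any two of its rows are within total variation distance $1-c/2$. Hence $|\E_yF(Y_t)-\rho(F)|\le Ce^{-ct}\|F\|_\infty$.

The function $\Psi(y)=h\sum_{k\ge0}(\E_yF(Y_{t_k})-\rho(F))$ is thus bounded by $C\|F\|_\infty$, and
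\[
h\sum_{k<n}\big(F(Y_{t_k})-\rho(F)\big)+\Psi(Y_{t_n})-\Psi(Y_0)
\]
is a martingale in $n$. Its increments over blocks of at most $\lceil1/h\rceil$ steps are bounded by $C\|F\|_\infty$. Burkholder's inequality over $O(T)$ such blocks gives the result.
\end{proof}

Let $\beta_\theta=(\varphi^\theta_h-\mathrm{id})/h$ and $\dot\beta_\theta=\partial_\theta\beta_\theta$. For fixed $\theta$, write $u_s=b_\theta\circ\varphi^\theta_s$ and $\delta_s=u_s-u_0$, and let $\langle\cdot\rangle$ denote the mean over $s\in[0,h]$. Then $\|\delta_s\|_\infty\le Ch^\alpha$ for $s\le h$. Differentiating $\int_y^{\varphi^\theta_s(y)}dz/b_\theta(z)=s$ in $\theta$ gives $\partial_\theta\varphi^\theta_s=u_s\int_0^sdr/u_r$. Hence
\begin{equation}\label{betadot}
\beta_\theta=u_0+\langle\delta\rangle,\qquad\dot\beta_\theta=u_h\langle1/u\rangle=1+\frac{\delta_h-\langle\delta\rangle}{u_0}+O(h^{2\alpha}).
\end{equation}
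The exact expressions also show that $\beta_\theta$ and $\dot\beta_\theta$ are bounded and $\alpha$-H\"older in $\theta$, uniformly in $y$ and $h$.

\begin{lemma}\label{lem:weier}
For all small $h$, $\int_0^1\delta_h(y)^2dy\ge ch^{2\alpha}$.
\end{lemma}
\begin{proof}
We isolate one frequency of $w$, as in \cite{Johnsen}. Let $\chi$ be a Schwartz function such that $\int e^{2\pi i\tau z}\chi(z)dz$ equals $1$ at $\tau=1$ and vanishes for $\tau\notin(1/2,2)$. Choose $j$ with $2^jh(\theta_++\|w\|_\infty)\in(1/4,1/2]$. Fix $x$, and put $\ell=\varphi^\theta_h(x)-x$, so that $c\le2^j\ell\le1/2$. With $y=x+2^{-j}z$,
\[
\Big|\int\big(w(y+\ell)-w(y)\big)\chi(z)dz\Big|=2^{-\alpha j}\sin(\pi2^j\ell)\ge ch^\alpha .
\]
Next, $|\varphi^\theta_h(y)-y-\ell|=h|\beta_\theta(y)-\beta_\theta(x)|\le Ch^{1+\alpha}(1+|z|)$. So $\delta_h(y)$ differs from $w(y+\ell)-w(y)$ by at most $Ch^{\alpha+\alpha^2}(1+|z|)$. For small $h$, this gives $\int|\delta_h(x+2^{-j}z)|\,|\chi(z)|dz\ge ch^\alpha$. Integrating over $x\in[0,1]$ and using periodicity, we get $\int_0^1|\delta_h|\ge ch^\alpha$. Jensen's inequality concludes.
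\end{proof}

\begin{lemma}[Mean of the score]\label{lem:score}
Let $\alpha<1/3$ and $F_\theta=\dot\beta_\theta(\bar b-\beta_\theta)$. For all small $h$,
\[
\rho(F_\theta)=(\theta_0-\theta)\big(1+O(h^{2\alpha})\big)+h^{2\alpha}\Gamma_h(\theta),\qquad c\le\Gamma_h(\theta)\le C .
\]
\end{lemma}
\begin{proof}
We have $\bar b-\beta_\theta=O(h^{\alpha/2}+|\theta-\theta_0|)$. Multiplying out \eqref{betadot} gives
\begin{equation}\label{F}
F_\theta=(\bar b-u_0)-\delta_h+\bar b\,\frac{\delta_h-\langle\delta\rangle}{u_0}-\frac{(\delta_h-\langle\delta\rangle)\langle\delta\rangle}{u_0}+O\big(h^{5\alpha/2}+h^{2\alpha}|\theta-\theta_0|\big).
\end{equation}
The first term has $\rho$-mean $\theta_0-\theta$. For the next two, note that
\begin{equation}\label{cob}
\frac{\delta_s}{u_0}=\partial_y\big(\varphi^\theta_s(y)-y\big),\qquad2\delta_s+\frac{\delta_s^2}{u_0}=\partial_y\int_y^{\varphi^\theta_s(y)}b_\theta(z)dz .
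\end{equation}
Both are derivatives of periodic functions of size $O(h)$. Integrating the second identity by parts against $\rho$ yields
\[
-\rho(\delta_h)=\rho\big(\delta_h^2/(2u_0)\big)+O(h).
\]

For the third term of \eqref{F}, put $\tilde b=\langle P_sb_{\theta_0}\rangle$. Up to time $s$, the Girsanov density of $Y$ with respect to Brownian motion is within $C\sqrt s$ of $1$ in $L^2$. Also, $\|b_{\theta_0}(y+W_s)-b_{\theta_0}(y)\|_{L^2}\le Cs^{\alpha/2}$. The Cauchy--Schwarz inequality therefore gives $\|\bar b-\tilde b\|_\infty\le Ch^{(1+\alpha)/2}$. Since $\|\tilde b'\|_\infty\le Ch^{(\alpha-1)/2}$, integrating the first identity in \eqref{cob} by parts against $\tilde b\rho$ shows that $\rho(\bar b\,\delta_s/u_0)=O(h^{(1+\alpha)/2})$ for $s\le h$.

Altogether,
\[
\rho(F_\theta)=\theta_0-\theta+\rho\Big(\frac{\frac14\delta_h^2+(\langle\delta\rangle-\frac12\delta_h)^2}{u_0}\Big)+O\big(h^{(1+\alpha)/2}+h^{5\alpha/2}+h^{2\alpha}|\theta-\theta_0|\big).
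\]
By Lemma \ref{lem:weier}, the quadratic term is $\asymp h^{2\alpha}$. The first two remainders are $o(h^{2\alpha})$ because $0<\alpha<1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}
The normalised score is
\[
S_N(\theta):=-\frac{l_N'(\theta)}{T}=\frac1N\sum_{k<N}F_\theta(Y_{t_k})+\frac1T\sum_{k<N}\dot\beta_\theta(Y_{t_k})\zeta_k .
\]
Put $Z_N(\theta)=\sqrt T\,(S_N(\theta)-\rho(F_\theta))$, which is continuous in $\theta$. By Lemma \ref{lem:erg} and the H\"older continuity noted after \eqref{betadot},
\[
\|Z_N(\theta)\|_{L^p}\le C,\qquad\|Z_N(\theta)-Z_N(\theta')\|_{L^p}\le C|\theta-\theta'|^\alpha .
\]
Kolmogorov's criterion with $p>1/\alpha$ gives $\sup_\Theta|Z_N|=O_{\PP}(1)$.

By Lemma \ref{lem:score}, $S_N(\theta)\to\theta_0-\theta$ uniformly in probability. So $S_N(\theta_-)>0>S_N(\theta_+)$ with probability tending to one. On this event every minimiser of $l_N$ is interior, and $S_N(\hat\theta^{\LT}_N)=0$. Lemma \ref{lem:score} then gives
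\[
(\hat\theta^{\LT}_N-\theta_0)\big(1+O(h^{2\alpha})\big)=h^{2\alpha}\Gamma_h(\hat\theta^{\LT}_N)+O_{\PP}(T^{-1/2}),
\]
which is the stated expansion. The tightness criterion follows because $\sqrt T\,h^{2\alpha}=(Nh^{1+4\alpha})^{1/2}$.

Finally,
\[
\hat\theta^{\mathrm E}_N=\frac1N\sum_{k<N}(\bar b-w)(Y_{t_k})+\frac1T\sum_{k<N}\zeta_k,\qquad\rho(\bar b-w)=\theta_0 .
\]
Lemma \ref{lem:erg} therefore gives $\hat\theta^{\mathrm E}_N-\theta_0=O_{\PP}(T^{-1/2})$. \qed

\end{document}
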